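# Bertrand Menu Competition Beyond Additive Production: Two Firms Are Enough, Three Need Not Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Pakzad-Hurson (2025) prove that identical firms, whose wage offers must be monotone in worker type, earn zero profit when output is the sum of individual productivities. We keep their game, in which firms may ration offers, and allow any concave constant-returns technology under which a higher type can replace a lower one. With two firms, every pure equilibrium still has zero profit and maximal output. With $n\ge3$ firms, profit can be positive, even if types are uniformly distributed. The supremum over markets of the equilibrium profit share then lies between $(e-1)ne^{-n}$ and $e\cdot ne^{-n}$. The cooperative version of their result fails already with two firms: over markets with finitely many types, the supremum of the profit share in the core is $0.5678\ldots$, a constant we determine exactly.

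## 1 Introduction

Bertrand's argument is usually read as saying that two identical firms with constant returns compete away all profit, and that further firms change nothing. Kojima and Pakzad-Hurson (2025), henceforth KP, extend it to labor markets in which each firm's wages must be non-decreasing in worker type, as equal pay laws may require. They show that both the equilibria and the core are competitive with two firms, and they note that the same holds with more.

In this paper, we ask how far those results depend on the form of constant returns that KP assume, namely that output is additive across workers. Models that take zero profit as a premise, such as the job assignment model of Costrell and Loury (2004), often let output depend on the composition of the workforce. Without a pay constraint this makes no difference, because a firm can hire all employed workers by giving each a small raise. With the constraint, merging two workforces may also require paying the cheaper workers as much as their new colleagues.

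Formally, we give all firms the same concave constant-returns technology, and we require that replacing a worker by one of higher type never lowers output. The game is unchanged. In particular, each firm chooses which workers receive its offers, and strategies are pure.

Our main result is that zero profit extends to all such technologies exactly when there are two firms. A third identical firm can create an equilibrium in which 27% of output is profit. For every $n\geq 3$ we determine the largest possible profit share to within a factor of $e/(e-1)<1.59$. Our second result shows that KP's core theorem does not extend even for two firms. With finitely many types, profit in the core can approach $56.78\ldots\%$ of output and cannot exceed it.

The third firm matters because an employer keeps a wage high only if some rival's offers force it to. With two firms, this pushes both onto a common wage schedule, and then either can merge the two workforces. With three, two firms can hold up each other's wage for a type while the remaining firm employs a small pool of that type more cheaply. A rival can use this pool at the low wage only by giving up its many other workers of that type, which disrupts production.

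The closest earlier results obtain low wages from constraints that force *different* workers to be paid alike. Gentile Passaro, Kojima, and Pakzad-Hurson (2026) study a law that equalizes pay across groups. Bulow and Levin (2006) and Silbert and Townsend (working paper) restrict each firm to a single salary. In our examples, by contrast, any firm may lawfully offer competitive wages to everyone. Rosenthal (1980) shows that entry can raise prices when sellers have exogenously captive buyers, whereas our workers care only about pay. Our upper bound combines ironing (Myerson 1981) with an integration over deviations familiar from first-price auctions (Syrgkanis and Tardos 2013; Feldman, Lucier, and Nisan 2016).

Section 2 states the model and results, Section 3 proves the main theorem, and Section 4 discusses its assumptions. The Appendix treats the two-firm core.

## 2 Model and Results

There are $n\ge2$ firms. Worker types lie in a compact set $\mathcal T\subset\mathbb R$ and are distributed according to a finite Borel measure $\mu$. A worker is a pair $(t,\ell)\in\mathcal T\times[0,1]$, where the index $\ell$ is uniform and independent of $t$. A *workforce* is a finite Borel measure $x$ on $\mathcal T$, with total mass $|x|$. A *schedule* is a bounded, non-negative, non-decreasing function $p$ on $\mathcal T$. We write $p\cdot x=\int p\,dx$.

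The common *technology* $Y$ assigns a non-negative output to each workforce. It is concave and homogeneous of degree one, hence superadditive. It also respects the order of types: $Y(x)\ge Y(x')$ whenever $x(U)\ge x'(U)$ for every upper set $U\subset\mathcal T$. The maximal total output is therefore $Y(\mu)$, which we assume is positive. A *market* is a pair $(\mu,Y)$.

Every non-empty family $\mathcal P$ of schedules defines a technology $Y(x)=\inf_{p\in\mathcal P}p\cdot x$. KP study the case in which $\mathcal P$ consists of the single schedule $p(t)=t$.

Each firm $i$ simultaneously chooses a schedule $w_i$ and a measurable set of workers to whom it offers those wages. Each worker then accepts one offer or stays unemployed at wage zero, maximizing her wage and breaking ties in any measurable way. If firm $i$ obtains workforce $x_i$, its profit is $\pi_i=Y(x_i)-w_i\cdot x_i$. An *equilibrium* is a pure-strategy subgame perfect equilibrium.

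An *allocation* assigns workers to firms and gives each firm a schedule. Its wage bill is $W=\sum_iw_i\cdot x_i$, and its *profit share* is $\sum_i\pi_i/\sum_iY(x_i)$. It is *competitive* if every firm earns zero and $W=Y(\mu)$.

Given an allocation, a pair $(x,w)$ of a workforce and a schedule is an *available plan* if $x$ is the type distribution of a set of workers, each of whom currently earns at most the value of $w$ at her type. The allocation is in the *core* if

$$Y(x)-w\cdot x\le\pi_i\quad\text{for every firm }i\text{ and every available plan }(x,w).\tag{1}$$

This agrees with KP's definition, since adding a small constant to $w$ makes the workers strictly better off. For the same reason, every equilibrium allocation is in the core. The empty plan and each $(x_j,w_j)$ are available, so in the core all firms earn the same profit $\pi\ge0$.

**Theorem 1.**

1. *If $n=2$, every equilibrium of every market is competitive.*
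2. *For every $n\geq2$, every core allocation, and hence every equilibrium, has $W\ge(1-ne^{1-n})Y(\mu)$. Its profit share is thus at most $ne^{1-n}$.*
3. *If $n\ge3$ and $\gamma<(e-1)n/(e^n-1)$, some market with finitely many types has an equilibrium with profit share above $\gamma$.*
4. *If $n\ge3$, some market with $\mu$ uniform on $[0,1]$ has an equilibrium with positive profit.*

**Theorem 2.** *Let $u^*=1.915\ldots$ be the positive solution of $u=2\tanh u$, and let $c=\cosh u^*$. Over two-firm markets with finitely many types, the supremum of the profit share of core allocations is*

$$\frac{4c}{(c+1)(c+2)}=0.5678\ldots$$

## 3 Proof

We prove Theorem 1 in two steps. The first bounds profit in the core and yields parts 1 and 2. The second constructs the equilibria of parts 3 and 4.

### Step 1: How Large Profit Can Be

A firm would like to hire the cheapest fraction $s$ of each type, but the required wages need not be monotone. The following lemma repairs this by substituting higher types for lower ones.

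Fix a core allocation and a workforce $x\le\mu$. Let $\mu_\omega$ be the type distribution of the workers who earn at most $\omega$. Let $D_\omega(x)$ be the largest lower set $D\subset\mathcal T$ that maximizes $\mu_\omega(D)-x(D)$. It exists because lower sets form a chain that is closed under monotone limits. Define

$$C(x)=\int_0^\infty x\big(\mathcal T\setminus D_\omega(x)\big)\,d\omega .$$

**Lemma 1.** $Y(x)-C(x)\le\pi$.

*Proof.* Write $D_\omega=D_\omega(x)$. These sets increase with $\omega$ because $\mu_\omega$ does, and $D_\omega=\mathcal T$ for large $\omega$. Fix $\varepsilon>0$ and partition $\mathcal T$ into $J_0=D_0$ and $J_k=D_{k\varepsilon}\setminus D_{(k-1)\varepsilon}$, $k\ge1$.

For every upper set $U$, removing $J_k\cap U$ from $D_{k\varepsilon}$ leaves a lower set. Optimality of $D_{k\varepsilon}$ therefore gives
$$\mu_{k\varepsilon}(J_k\cap U)\ge x(J_k\cap U).$$
Among workers with types in $J_k$ who earn at most $k\varepsilon$, hire a mass $x(J_k)$, starting from the highest types, and pay them $k\varepsilon$. This is an available plan. It puts at least as much mass as $x$ on every upper set, so its output is at least $Y(x)$. Its wage bill is
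$$\varepsilon\sum_{k\ge0}x(\mathcal T\setminus D_{k\varepsilon})\le C(x)+\varepsilon|x|.$$
Apply (1) and let $\varepsilon\to0$. ∎

**Proposition 1.** *In every core allocation,*
$$n\pi\le Y(\mu)-W\le\pi\Big(1+\ln\frac{Y(\mu)}{\pi}\Big),$$
*where the right side is zero if $\pi=0$.*

*Proof.* The first inequality holds because total output is at most $Y(\mu)$.

For the second, fix $\omega$. The function $\varphi(s)=\max_D[\mu_\omega(D)-s\mu(D)]$ is convex and Lipschitz on $[0,1]$, with subgradient $-\mu(D_\omega(s\mu))$. Also $\varphi(0)=|\mu_\omega|$ and $\varphi(1)=0$. Hence
$$\int_0^1\mu\big(\mathcal T\setminus D_\omega(s\mu)\big)\,ds=|\mu|-|\mu_\omega|,$$
which is the mass of workers earning more than $\omega$. The integrand is monotone in each of $s$ and $\omega$, so it is jointly measurable. Integrating over $\omega$ gives $\int_0^1C(s\mu)\,ds/s=W$. By Lemma 1 and constant returns,
$$Y(\mu)-W=\int_0^1\Big[Y(\mu)-\frac{C(s\mu)}s\Big]ds\le\int_0^1\min\Big\{Y(\mu),\frac\pi s\Big\}\,ds .$$
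The last integral is the stated bound. ∎

*Proof of part 2.* Proposition 1 implies $\pi\le e^{1-n}Y(\mu)$. Its right side increases with $\pi$ on $[0,Y(\mu)]$, so $Y(\mu)-W\le ne^{1-n}Y(\mu)$. ∎

*Proof of part 1.* Take an equilibrium and let $p=\min\{w_1,w_2\}$. If an employee of firm $i$ holds an offer from the rival, that offer is at most $w_i$ and so equals $p$. Firm $i$ could therefore keep exactly its employees by offering $p+\varepsilon$ to them alone. It follows that almost every employed worker earns $p$.

The plan $(x_1+x_2,p)$ is then available, and by superadditivity it earns at least $2\pi$. So $\pi=0$ by (1), and Proposition 1 gives $W=Y(\mu)$. ∎

### Step 2: Profitable Equilibria

We begin with a short example. Its profit share is small, but it shows that the technology need only depart from additivity away from the workforces that firms actually hire.

**Remark 1.** *For every $n\ge3$, some market with finitely many types has an equilibrium with positive profit in which $Y(x)=v\cdot x$ in a neighborhood of $\mu$ and of every $x_i$. Here $v$ is strictly increasing, and replacing workers by higher types always raises output strictly.*

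*Proof.* Take types $k=1,\dots,5n$, each of mass one. Put $B=25n$, $v_k=B^k$, $v_0=0$, and $\theta_k=1/(v_k-v_{k-1})$. Note that $v_k\theta_k\le75/74$.

The *owner* of type $k$ is the firm congruent to $k$ modulo $n$. It offers $v_{k-1}$ to a pool of $\theta_k$ workers of that type and employs them. Every other firm offers $v_k$ to all type-$k$ workers outside the pool and employs an equal share of them, which has mass at least $1/n$. Each firm's offers are monotone.

Let $\mathcal P$ consist of $v$ and all vectors $p$ such that $p_k\in\{v_k/(10n),v_k,2v_k\}$ for every $k$ and $p\cdot x_i>v\cdot x_i$ for every $i$. All these vectors are strictly increasing. Thus $Y(x)=\min_{p\in\mathcal P}p\cdot x$ has the stated properties, and every firm earns $5$.

Suppose a deviating firm obtains $x$ with schedule $w$, and let $R=\{k:w_k<v_k\}$. Since $n\ge3$, every type-$k$ worker outside the pool still holds another offer of $v_k$. So $x(k)\le\theta_k$ for $k\in R$.

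If no two types in $R$ have different owners, then no two are adjacent. Monotonicity gives $w_k\ge v_{k-1}$ on $R$, so profit is at most $(v-w)\cdot x\le5$.

Otherwise let $t=\max R$, and let $t'$ be the highest type in $R$ whose owner differs from that of $t$. Set $p_k=2v_k$ on $\{t,t'\}$, $p_k=v_k/(10n)$ on the rest of $R$, and $p_k=v_k$ off $R$. For any firm $i$, the highest type $s\in R$ that it does not own is $t$ or $t'$. Hence
$$(p-v)\cdot x_i\ \ge\ \frac{v_s}{n}-\frac{v_s}{B-1}-5\cdot\frac{75}{74}\ >\ 0 .$$
So $p\in\mathcal P$, and profit is at most $\sum_{k\in R}p_k\theta_k\le(4+\tfrac12)\cdot\tfrac{75}{74}<5$. ∎

For a large profit share we use firms of geometrically increasing size. The market is assembled from copies of one building block.

A *ladder* consists of a compact set $Z\subset\mathbb R$, a schedule $g$ on $Z$, finite measures $\beta\ll\theta$ on $Z$, and numbers $E>1$ and $P\ge\sup g$, with $g\cdot\theta=1$ and $g\cdot\beta=E-1$. It must have the following property. For every schedule $a$ on $Z$, and every workforce $x\ll\theta$ with $x\le\theta$ on $\{a<g\}$, there are a schedule $p\le P$ and a number $\kappa\in[0,1]$ such that

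$$(p-a)\cdot x\le\kappa,\qquad p\cdot\theta\ge1,\qquad p\cdot\beta\ge E-1+\kappa.\tag{2}$$

Here $\theta$ will be a cheap pool, $\beta$ the workers of a larger firm, and $g$ the wage gap between them. The schedule $p$ bounds what a deviator can earn.

**Lemma 2.** *There are ladders with $Z$ finite and $E$ arbitrarily close to $e$. There is also a ladder in which $Z$ is an interval and $\theta,\beta$ have positive continuous densities.*

*Proof.* For the first claim, take $L\ge2$, $r=L/(L-1)$, and $Z=\{1,\dots,L\}$. Set
$$g(l)=L^l,\quad\theta(l)=L^{-l-1},\quad\beta(l)=r^l\theta(l),\quad E=r^L,\quad P=L^{L+1}.$$
Then $g(l)\theta(l)=1/L$ and $g(l)\beta(l)=r^l-r^{l-1}$, and $E\to e$ as $L\to\infty$.

If $a\ge g$, take $p=g$ and $\kappa=0$. Otherwise let $t$ be the highest point with $a(t)<g(t)$. Take $\kappa=1$, and let $p$ equal $0$ below $t$, $Lg(t)$ at $t$, and $g$ above $t$. This is a schedule. It satisfies $(p-a)\cdot x\le Lg(t)\theta(t)=1$, $p\cdot\theta\ge1$, and $p\cdot\beta=r^t+(E-r^t)=E$.

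For the second claim, take $Z=[0,T]$, $g(z)=z$, $d\beta=dz$, and $d\theta=dz/(3+2z^2)$. Choose $T$ so that $g\cdot\theta=1$, and set $E=1+T^2/2$ and $P=T$. Replacing $a$ by $\min\{a,g\}$, we may assume $a(z)\le z$. Define
$$q(z)=\sup\{z'\in Z:a(z')\le z\}\ge z,\qquad\Gamma(t)=\int_t^T(q-a)\,d\theta .$$
If $\Gamma(0)\le1$, let $t=0$. Otherwise choose $t$ with $\Gamma(t)=1$. Put $\kappa=\Gamma(t)$, and let $p$ equal $0$ below $t$ and $q$ on $[t,T]$.

If $a(z)=z<q(z)$, then $a$ takes the value $z$ on a non-degenerate interval. This happens for only countably many $z$. So $q=a$ almost everywhere off $\{a<g\}$, and $(p-a)\cdot x\le\Gamma(t)=\kappa$. Next, $p\cdot\theta\ge1$, because either $p\ge g$ or $\Gamma(t)=1$.

For the last inequality in (2), let $R=\int_t^T(q(z)-z)\,dz$. This is the area of $\{(z,z'):t\le z\le z'\le T,\ a(z')\le z\}$, so it also equals $\int_t^T(z-\max\{a(z),t\})\,dz$. Since $q$ is non-decreasing, $R\ge(q(t)-t)^2/2$, and therefore
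$$\int_t^T(t-a(z))^+dz\le t\,(q(t)-t)\le t^2/2+R .$$
Adding these three integrals gives
$$\kappa(3+2t^2)\le\int_t^T(q-a)\,dz\le3R+t^2/2 .$$
As $t=0$ or $\kappa=1$, we obtain $R\ge\kappa+t^2/2$. Thus $p\cdot\beta=R+(T^2-t^2)/2\ge E-1+\kappa$. ∎

**Proposition 2.** *For every ladder and every $n\ge3$, there are markets with equilibria whose profit shares tend to $n(E-1)/(E^n-1)$.*

*Proof.* Let $B\ge P+1$ be large. All $O(\cdot)$ terms refer to $B\to\infty$ with $n$ and the ladder fixed.

*The market.* The types form consecutive segments $F_1<Z_1<\dots<F_n<Z_n$. Each $Z_j$ is a copy of $Z$, and each $F_j$ is a point or an interval. Define a base wage $b=B^{3j-2}$ on $F_j\cup Z_j$. Let $v=b$ on $F_j$ and $v=b+B^{3j}g$ on $Z_j$. Because $B\ge P+1$, $v$ is a schedule, and it remains one if $g$ is replaced on each $Z_j$ by any schedule bounded by $P$.

Firm $i$'s workforce $x_i$ consists of:

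- a mass $B^{1-3j}$ spread uniformly on $F_j$, for every $j$;
- the measure $E^{i-j-1}B^{-3j}\beta$ on $Z_j$, for every $j<i$;
- its *pool*, the measure $B^{-3i}\theta$ on $Z_i$.

Let $\mu=\sum_ix_i$ and $y_i=v\cdot x_i$. Then
$$(v-b)\cdot x_i=1+\sum_{j<i}E^{i-j-1}(E-1)=E^{i-1},\qquad b\cdot x_i=O(1/B).$$
Call a schedule $p$ *admissible* if $p\cdot x_i\ge y_i$ for all $i$, and let $Y(x)$ be the infimum of $p\cdot x$ over admissible $p$. Since $v$ is admissible, $Y(x_i)=y_i$.

*The strategies.* Firm $i$ uses the schedule equal to $b$ on $Z_i$ and to $v$ elsewhere. It makes offers to its own pool, and to all non-pool workers with types outside $Z_i$. Each worker joins her designated employer, whose offer is among her highest. After a deviation, workers use any measurable best response. Every firm earns $1$, so the profit share tends to $n/\sum_iE^{i-1}$, as claimed.

*Deviations.* Suppose a deviating firm obtains $x$ with schedule $w$. In the proposed profile, each non-pool worker is offered $v$ by at least $n-1\ge2$ firms. So on $\{w<v\}$ the deviator hires only pool workers. We show that $Y(x)-w\cdot x\le1$.

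First suppose $x(F_j)=0$ for some $j$. The schedule equal to $0$ below $F_j$ and to $B^{3j-1}\max_iy_i$ elsewhere is admissible. The population above $F_j$ has mass $O(B^{-3j})$. Hence $Y(x)=O(1/B)$, which is below $1$ for large $B$.

Now suppose $x(F_j)>0$ for every $j$. The deviator pays at least $b$ to its hires in $F_j$, so monotonicity gives $w\ge b$ on $Z_j$. Apply (2) on $Z_j$ to $a_j=B^{-3j}(w-b)$ and $x^j=B^{3j}x|_{Z_j}$, obtaining $p_j$ and $\kappa_j$. Put $\rho_1=1$ and $\rho_{j+1}=\rho_j(1-\kappa_j)$. Define a schedule $p$ by
$$p=b\ \text{ on }F_j,\qquad p=b+B^{3j}\rho_jp_j\ \text{ on }Z_j .$$
Since $\rho_j(E-1+\kappa_j)=E\rho_j-\rho_{j+1}$, the following sum telescopes:
$$(p-b)\cdot x_i\ \ge\ \rho_i+\sum_{j<i}E^{i-j-1}(E\rho_j-\rho_{j+1})=E^{i-1}.$$
So $p$ is admissible. Using $a_j\ge\rho_ja_j$,
$$Y(x)-w\cdot x\le(p-w)\cdot x\le\sum_j\rho_j\,(p_j-a_j)\cdot x^j\le\sum_j\rho_j\kappa_j=1-\rho_{n+1}\le1 .\qquad∎$$

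*Proof of parts 3 and 4.* For part 3, use the finite ladders of Lemma 2 and let each $F_j$ be a point.

For part 4, use the interval ladder, let each $F_j$ be an interval, and place the segments end to end. The shared endpoints are null. Then $\mu$ has a density that is bounded and bounded away from zero. Relabeling types by their quantiles preserves their order, and constant returns allows us to normalize $|\mu|=1$. The population is then uniform on $[0,1]$. ∎

## 4 Discussion

The markets of Step 2 also have a competitive equilibrium with any number $n\ge2$ of firms: all firms offer $v$ to everyone, and all workers join firm 1. With two firms, by Theorem 1, every equilibrium is competitive. So a third firm can lower the wage bill by 27% without changing output, and it can never lower it by more than $3e^{-2}<41\%$. Theorems 1 and 2 together also show that KP's equivalence between core and equilibrium does not extend to general constant returns.

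Each of the following is needed for positive equilibrium profit, besides non-additivity and a third firm.

- *The pay constraint.* Without it, a firm could offer every worker slightly more than she earns. This gives $\pi_i\ge Y(\mu)-W\ge\sum_j\pi_j$ for all $i$, so the allocation is competitive.
- *Rationing.* If firms must make offers to everyone, every worker earns $\max_iw_i$. This is a schedule, so the same deviation is lawful. Rationing, which is immaterial in KP, is thus essential here.
- *At least as many types as firms.* Suppose there are finitely many types and $\pi>0$. For some type that it hires, each firm must employ all workers earning at most its wage, since otherwise it could scale up. No two firms can do this for the same type.

Our technologies have kinks, and those of Proposition 2 respect the order of types only weakly. We do not know the exact supremum of the equilibrium profit share for $n\ge3$, nor its order when the population is required to be uniform on an interval.

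## Appendix: Proof of Theorem 2

We reduce the problem to a linear program, and then give matching dual and primal solutions. For $\sigma\in[0,1]$ and $\lambda\in[0,1]^2$, let

$$s_\sigma(\lambda_1,\lambda_2)=\begin{cases}(1-\sigma)\lambda_1&\text{if }(1+\lambda_1-\lambda_2)\sigma\ge\lambda_1,\\-\sigma\lambda_2&\text{otherwise.}\end{cases}$$

For measures $m_1,m_2$ on $[0,1]$, define
$$S(\lambda)=\int s_\sigma(\lambda_1,\lambda_2)\,dm_1+\int s_\sigma(\lambda_2,\lambda_1)\,dm_2,\qquad V=\int(1-\sigma)\,d(m_1+m_2).$$
The relevant constraint is

$$(\lambda_1+\lambda_2-1)\pi+S(\lambda)\le0\quad\text{for all }\lambda\in[0,1]^2.\tag{3}$$

**Lemma 3.** *Every two-firm core allocation with finitely many types yields finitely supported $m_1,m_2$ on $[0,\frac12)$ that satisfy (3) and $V\le W$. Conversely, given such measures satisfying (3) for some $\pi>0$, there are markets with finitely many types and core allocations with profit $\pi$ per firm and $W$ arbitrarily close to $V$.*

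*Proof.* Deleting the unemployed preserves (1). So assume $\mu=x_1+x_2$, with types $1,\dots,K$ of positive mass. Let $x=\lambda_1x_1+\lambda_2x_2$ and fix $\omega$. Write $\{w_i\le\omega\}=\{1,\dots,t_i\}$, and let $N_i$ be the mass of firm $i$'s workers who earn more than $\omega$.

Suppose $t_1\le t_2$; the other case is symmetric. The increment $\mu_\omega(k)-x(k)$ is non-negative for $k\le t_1$ and equals $-x(k)$ for $k>t_2$. In between it equals
$$(1+\lambda_1-\lambda_2)x_2(k)-\lambda_1\mu(k).$$
Plot cumulative $x_2$ against cumulative $\mu$ over $(t_1,t_2]$ and take the least concave majorant. Its linear pieces split these types into groups that do not depend on $\lambda$. A group has some mass $M$, and its slope $\sigma$ is the share of it employed by firm 2. The set $D_\omega(x)$ contains exactly the groups with $(1+\lambda_1-\lambda_2)\sigma\ge\lambda_1$, and any types it contains above $t_2$ are $x$-null. Therefore
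$$x(\mathcal T\setminus D_\omega(x))=\lambda_1N_1+\lambda_2N_2-\sum_{\text{groups}}M\,s_\sigma(\lambda_1,\lambda_2),\qquad\sum_{\text{groups}}M(1-\sigma)\le N_1 .$$
Integrating over $\omega$ gives finitely supported $m_1,m_2$ with $V\le W$ and $C(x)=\sum_i\lambda_i\,w_i\cdot x_i-S(\lambda)$. Since $Y(x)\ge\sum_i\lambda_iY(x_i)$, Lemma 1 gives (3). Taking $\lambda=(1,0)$ and $(0,1)$ shows that neither measure charges $[\frac12,1)$. Mass at $\sigma=1$ affects neither $S$ nor $V$, so we discard it.

For the converse, first ignore the order of types. For each atom $\sigma$ of $m_i$, create a type of mass $m_i(\{\sigma\})$. Firm $i$ employs a share $1-\sigma$ of it at wage $1$, and the other firm employs the rest at wage $0$. For each firm, add a type of mass one that it alone employs, at wage $0$. Let $y_i=\pi+w_i\cdot x_i$ and
$$Y_0(x)=\max\{\lambda_1y_1+\lambda_2y_2:\ \lambda\ge0,\ \lambda_1x_1+\lambda_2x_2\le x\}.$$
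The added types ensure that $Y_0(x_i)=y_i$, and that $\lambda\in[0,1]^2$ whenever $x\le\mu$. The second case in the definition of $s_\sigma$ is exactly the case in which $\lambda$ requires more than the cheap share of the type, so that wage $1$ must be paid. Hence every available plan, monotone or not, earns at most $(\lambda_1+\lambda_2)\pi+S(\lambda)\le\pi$.

We now restore the order. By linear programming duality, $Y_0(x)$ is the minimum of $p\cdot x$ over finitely many vectors $p\ge0$. Let $P\ge1$ bound their entries, take $B\ge P+1$, and number the types $k=1,\dots,K$. Divide all masses of type $k$ by $B^{2k}$. Replace each wage or entry $a$ for type $k$ by $B^{2k}(a+1/B)$. All wage vectors and all vectors $p$ become schedules, so we obtain a market and an allocation.

Every type-$k$ worker now earns at least $B^{2k-1}$. Each available plan therefore corresponds to an available plan of the unordered model with the same profit, and (1) holds. The wage bill is $V+O(1/B)$. ∎

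The next two lemmas share some notation. For $u>0$, let $\delta=\tanh(u/2)$ and $h=(1-\delta^2)/4$. For $a\in[2h,\frac12]$, let $\bar a=h/a$ and $\Delta=1-a-\bar a$. The map $a\mapsto\bar a$ reverses this interval and preserves $\Delta$ and the measure $da/a$. We have $\Delta\ge\delta^2/2$, with equality at the endpoints. Since $a\Delta=\delta^2/4-(\frac12-a)^2$,
$$\int_{2h}^{1/2}\frac{da}{a\Delta}=\frac u\delta .$$
Put $V^*=(c^2-c+2)/(2c)$.

**Lemma 4.** *If $m_1,m_2$ are finite measures on $[0,\frac12)$ satisfying (3), then $V\ge V^*\pi$.*

*Proof.* Let $k=4h/\delta^2=2/(\cosh u-1)$. Let $\nu$ put mass $k+1$ on $\lambda=(1,1)$, and weight $da/(a\Delta)$ on the curve
$$\lambda(a)=\Big(\frac{a(1-2\bar a)}\Delta,\ \frac{\bar a(1-2a)}\Delta\Big)\in[0,1]^2 .$$
The measure $\nu$ is symmetric in the two coordinates. Along the curve, $\lambda_1\,d\nu=d(a/\Delta)$ and $\lambda_2\,d\nu=-d(\bar a/\Delta)$. As $a$ increases, $a/\Delta$ rises from $k$ to $k+1$, and $\bar a/\Delta$ falls from $k+1$ to $k$. For $a>2h$, the first case in the definition of $s_\sigma(\lambda(a))$ applies exactly when $a\le\sigma$.

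For $\sigma\in[2h,\frac12)$, evaluating $\Delta$ at $\sigma$, we get
$$\int s_\sigma\,d\nu=(1-\sigma)\Big(\frac\sigma\Delta-k\Big)-\sigma\Big(\frac{\bar\sigma}\Delta-k\Big)-\sigma(k+1)=-k(1-\sigma).$$
For $\sigma<2h=k/(2k+2)$, the integral is $-\sigma(k+2)\ge-k(1-\sigma)$. Integrating (3) against $\nu$ thus gives $(k+3-u/\delta)\pi\le kV$, that is,
$$V\ge\Big(1+\tfrac32(\cosh u-1)-\tfrac u2\sinh u\Big)\pi .$$
At $u=u^*$ we have $u\sinh u=2(c^2-1)/c$, and the bracket equals $V^*$. ∎

**Lemma 5.** *There are finitely supported $m_1=m_2$ on $[0,\frac12)$ and $\pi>0$ that satisfy (3) with $V/\pi$ arbitrarily close to $V^*$.*

*Proof.* For $m_1=m_2=m$, define
$$G(a)=\int_{\sigma\ge a}(1-\sigma)\,dm,\qquad A(a)=\int_{\sigma<a}\sigma\,dm,\qquad X(a)=\frac a{1-2a},$$
$$\Phi(a,b)=X(a)[G(a)-A(b)]+X(b)[G(b)-A(a)].$$
If $\lambda_1+\lambda_2<1$, then $S(\lambda)=(1-\lambda_1-\lambda_2)\Phi(a,b)$, where $a=\lambda_1/(1+\lambda_1-\lambda_2)$ and $b=\lambda_2/(1+\lambda_2-\lambda_1)$ lie in $[0,\frac12)$. If $\lambda_1+\lambda_2\ge1$, then $S(\lambda)=-(\lambda_1+\lambda_2)A(\frac12)$, except at $(1,0)$ and $(0,1)$, where $S=0$. So (3) follows from

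$$\Phi\le\pi\le2A(\tfrac12).\tag{4}$$

*A continuous solution.* Let $I(a)$ be the integral of $1/(a\Delta)$ from $\sqrt h$ to $a$, and put
$$\xi(a)=\frac12+\frac{a-\bar a+4h\Delta I(a)}{2\delta^2}.$$
Direct calculation, using $(a-\bar a)^2=(1-\Delta)^2-4h$, gives

$$\xi(a)+\xi(\bar a)=1,\qquad a\Delta\,\xi'=\xi\bar a+(1-\xi)a,\qquad\xi(\tfrac12)=\frac34+\frac{u}{4\sinh u}<1.\tag{5}$$

Since $\xi'>0$ wherever $\xi=1$, we have $\xi<1$ throughout, and by symmetry $\xi>0$. Let $m$ have density
$$m(a)=\frac{\xi(a)(1-2\bar a)}{a^2\Delta}\quad\text{on }[2h,\tfrac12].$$
Then

$$G(a)-A(\bar a)=\xi(a)\,\frac{1-2a}{a}.\tag{6}$$

Indeed, both sides vanish at $a=\frac12$, and by (5) both have derivative
$$\frac{(1-\xi)a(1-2a)-\xi(1-a)(1-2\bar a)}{a^2\Delta}.$$
By (5) and (6), $\Phi(a,\bar a)=1$ for $a\in(2h,\frac12)$. For such $a$,
$$\partial_a\Phi(a,b)=X'(a)[G(a)-A(b)]-m(a)[(1-a)X(a)+aX(b)].$$
This is non-increasing in $b$. It vanishes at $b=\bar a$, where both terms equal $\xi(a)/(a(1-2a))$. For $a<2h$, we have $\partial_a\Phi=X'(a)[G(0)-A(b)]\ge0$.

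Hence, for each $b\in(2h,\frac12)$, the function $\Phi(\cdot,b)$ is maximized at $\bar b$, where it equals $1$. By symmetry, $\Phi$ is non-decreasing in $b$ on $[0,2h]$. So $\Phi\le1$ on all of $[0,\frac12)^2$.

By (5), $a\,m(a)=\xi/a+1/\Delta-\xi'$. The symmetry $a\mapsto\bar a$ gives $\int\xi\,da/a=\frac12\int da/a$ and $\int da/\Delta=\frac12\int(1-\Delta)\,da/(a\Delta)$. These identities, and (6) at $a=2h$, yield
$$2A(\tfrac12)=u\coth u-1,\qquad V=2G(0)=u\coth u-1+\tfrac12\Big(1-\frac u{\sinh u}\Big)(\cosh u-1).$$
For $u>u^*$ the first quantity exceeds $1$. As $u\downarrow u^*$, the second tends to $1+(c-2)(c-1)/(2c)=V^*$.

*Discretization.* Fix $u>u^*$ and $\varepsilon>0$. Round each $\sigma$ down to a finite grid in $[2h,\frac12)$, fine enough that $\sigma/(1-\sigma)$ retains at least a fraction $1-\varepsilon$ of its value. Define $\hat m$ by letting $(1-\sigma)\,d\hat m$ be the image of $(1-\sigma)\,dm$ under this rounding. Then $V$ is unchanged, $\hat G\le G$, and $\hat A\ge(1-\varepsilon)A$. Therefore
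$$\hat\Phi(a,b)\le(1-\varepsilon)\Phi(a,b)+\varepsilon[\Phi(a,0)+\Phi(0,b)]\le1+\varepsilon .$$
For small $\varepsilon$, (4) holds for $\hat m$ with $\pi=1+\varepsilon$. Let $\varepsilon\to0$ and then $u\downarrow u^*$. ∎

The profit share of a two-firm core allocation is $2\pi/(2\pi+W)$. By Lemmas 3–5, its supremum is
$$\frac2{2+V^*}=\frac{4c}{(c+1)(c+2)},$$
which proves Theorem 2. ∎

## References

Bulow, J., and J. Levin (2006). Matching and Price Competition. *American Economic Review* 96(3), 652–668.

Costrell, R. M., and G. C. Loury (2004). Distribution of Ability and Earnings in a Hierarchical Job Assignment Model. *Journal of Political Economy* 112(6), 1322–1363.

Feldman, M., B. Lucier, and N. Nisan (2016). Correlated and Coarse Equilibria of Single-Item Auctions. *Proceedings of WINE*.

Gentile Passaro, D., F. Kojima, and B. Pakzad-Hurson (2026). Equal Pay for Similar Work. *American Economic Review* 116(3), 977–1013.

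Kojima, F., and B. Pakzad-Hurson (2025). Bertrand Menu Competition. arXiv:2504.16842.

Myerson, R. B. (1981). Optimal Auction Design. *Mathematics of Operations Research* 6(1), 58–73.

Rosenthal, R. W. (1980). A Model in Which an Increase in the Number of Sellers Leads to a Higher Price. *Econometrica* 48(6), 1575–1579.

Silbert, J., and W. Townsend. Job Matching without Price Discrimination. Working paper.

Syrgkanis, V., and É. Tardos (2013). Composable and Efficient Mechanisms. *Proceedings of STOC*.
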